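# ON THE ODD CYCLE INEQUALITIES AND THE FACILITY LOCATION POLYTOPE: FORBIDDEN SUBGRAPHS AND TOTAL DUAL INTEGRALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the bipartite graphs for which the prize-collecting uncapacitated facility location polytope is described by its natural linear relaxation and the odd cycle inequalities. They are the graphs that contain no odd theta, no skew theta, and no odd $K_4$. For these graphs the system is totally dual integral, and the polytope has an extended formulation of polynomial size. We also study the larger family of Cho–Johnson–Padberg–Rao inequalities. We show that a minimal graph for which they do not suffice is a theta or a subdivision of a 3-connected graph. When no end of a skew theta is joined to a location by three internally disjoint paths, they suffice if and only if there is no odd theta and no odd $K_4$.

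**Key words.** uncapacitated facility location, odd cycle inequalities, total dual integrality

**AMS subject classifications.** 90C27, 90C57

## 1. Introduction.

In the *uncapacitated facility location problem* (UFLP) one opens facilities and assigns every customer to an open facility. In its *prize-collecting* version UFLP′, a customer may remain unassigned. We follow the notation of Baïou, Barahona, and Correa [3]. An instance is given on a simple bipartite graph $G=(U\cup V,A)$, whose arcs go from the set $U$ of *customers* to the set $V$ of *locations*. A *solution* is an integer vector satisfying

$$\sum_{v:(u,v)\in A}x(u,v)\le 1\qquad\forall u\in U,\tag{1}$$
$$x(u,v)\le y(v)\qquad\forall (u,v)\in A,\tag{2}$$
$$0\le y(v)\le 1\qquad\forall v\in V,\tag{3}$$
$$x(u,v)\ge 0\qquad\forall (u,v)\in A.\tag{4}$$

The convex hull of the solutions is denoted by $UFLP'(G)$. Its face $UFLP(G)$ is obtained by requiring equality in (1).

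Paths and cycles ignore the orientation, and their *length* is their number of arcs. A cycle $C$ of length $2k$ is called *odd* if $k$ is odd. It then gives the *odd cycle inequality*

$$\sum_{(u,v)\in C}x(u,v)-\sum_{v\in V\cap C}y(v)\le\frac{k-1}{2}.\tag{5}$$

These inequalities go back to [9], [11] and can be separated in polynomial time [1]. System (1)–(4) is integral exactly when $G$ has no odd cycle [1]. Thus the next question is to find the graphs for which (1)–(5) is integral. The closing example of [3] shows that this can fail even in the class studied there. We answer this question for all bipartite graphs.

A *theta* consists of three internally disjoint paths between two nodes, called its *ends*. We use three kinds of subgraphs, which we call *obstructions*.

- An *odd theta* is a theta whose ends are a customer and a location, and whose three paths have the same length modulo 4.
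- A *skew theta* is a theta whose ends are customers, and whose paths have lengths $0,2,2$ modulo 4.
- An *odd $K_4$* is a subdivision of $K_4$ whose four branch nodes are locations, and in which the four triangles have become odd cycles.

Our main result is that (1)–(5) describes $UFLP'(G)$ if and only if $G$ contains no obstruction, and that the system is then totally dual integral (TDI). There is no assumption on the degrees or on the number of locations.

The result unifies several earlier ones. Graphs with no odd cycle were treated in [1]; see also [2], and [8] for total dual integrality. Cho, Johnson, Padberg, and Rao [9] proved that (1)–(5) suffices with at most three locations, and every obstruction has at least four. If all customers have degree two, then only the odd $K_4$ can occur, and sufficiency is due to Gerards and Schrijver [15] and Gerards [14]. If all locations have degree two, then only the skew theta can occur, and the characterization follows from that of $h$-perfect line graphs by Cao and Nemhauser [7]; see also [5]. The theorem of [14] is an ingredient of our proof. Its extensions [16], [19] concern graphs with no clique of size four, whereas here a customer of degree $d$ gives a clique of size $d$. Further facets of facility location polytopes appear in [10], [11], [13].

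A skew theta can be handled by stronger inequalities from [9]. Let $F\subseteq A$, and let $N^-(F)$ and $N^+(F)$ be the sets of customers and locations incident to $F$. Suppose that $|N^-(F)|$ is odd and that every location in $N^+(F)$ is incident to exactly two arcs of $F$. Then

$$\sum_{(u,v)\in F}x(u,v)-\sum_{v\in N^+(F)}y(v)\le\frac{|N^-(F)|-1}{2}\tag{6}$$

is valid. As in [3], we call it a *CJPR-inequality*. It is proved in [3] that (1)–(4) and (6) describe $UFLP'(G)$ when $G$ has no *fork*. A fork consists of three paths of length two that start at one location and are otherwise disjoint.

We show that a minimal graph for which this description fails is a theta or a subdivision of a 3-connected graph. We then characterize when it holds in two classes. The first consists of the graphs in which no end of a skew theta is joined to a location by three internally disjoint paths; it includes all graphs with no fork. The second consists of the series-parallel graphs. For the CJPR-inequalities the general case remains open.

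Section 2 contains the preliminaries. Section 3 gives the characterization for the odd cycle inequalities. Section 4 deals with the CJPR-inequalities, and section 5 contains some final remarks.

## 2. Preliminaries.

### 2.1. The intersection graph.

For a customer $u$, let $\delta(u)$ be the set of arcs incident to $u$. The *intersection graph* $I(G)$ has node set $A\cup V$ and two types of edges. An *inner* edge joins two arcs with the same customer. An *outer* edge joins an arc $(u,v)$ to its location $v$. We set

$$z(u,v)=x(u,v),\qquad z(v)=1-y(v).$$

The solutions then become the incidence vectors of the stable sets of $I(G)$. We use $z$ and $(x,y)$ interchangeably, and write $z(K)=\sum_{p\in K}z(p)$. Every clique of $I(G)$ is contained in a set $\delta(u)$, in an outer edge, or in a set $\{v\}$ with $v\in V$. So (1)–(4) says that $z\ge0$ and $z(K)\le1$ for every clique $K$.

If $Q$ is a path or a cycle of $G$, its arcs and locations form a path or a cycle $\hat Q$ of $I(G)$. If $Q$ is a path of length $2m$ starting at a customer, then $\hat Q$ has $3m$ nodes. If its length is $2m+1$, then $\hat Q$ has $3m+2$ nodes. A cycle $C$ of length $2k$ gives a cycle $\hat C$ with $3k$ nodes, and (5) becomes $z(\hat C)\le(3k-1)/2$.

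The *slack* of an edge $pq$ is $1-z(p)-z(q)$. An edge is *tight* if its slack is zero. Inequality (5) says that the total slack along $\hat C$ is at least one. Similarly, (6) is equivalent to

$$\sigma_F(z):=\sum_{u\in N^-(F)}\bigl(1-x(F\cap\delta(u))\bigr)+\sum_{(u,v)\in F}\bigl(y(v)-x(u,v)\bigr)\ge1.\tag{7}$$

If every location in $N^+(F)$ has two arcs in $F$ and $z$ is integral, then $\sigma_F(z)\equiv|N^-(F)|\pmod 2$. This explains why (7) is valid.

### 2.2. Covers.

Let $J$ be a graph with nonnegative integer node weights $w$. Denote by $\alpha(J,w)$ the maximum weight of a stable set. A *$w$-cover* is a family of cliques and odd cycles of $J$, with repetitions allowed, that contains each node $p$ at least $w(p)$ times. A clique costs one, and a cycle with $2k+1$ nodes costs $k$. The minimum cost $\rho(J,w)$ of a $w$-cover is at least $\alpha(J,w)$.

LEMMA 1. *If $\rho(I(G),w)=\alpha(I(G),w)$ for every nonnegative integer vector $w$, then (1)–(5) is TDI.*

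*Proof.* An odd cycle with a chord can be replaced, at the same cost, by a shorter odd cycle and some edges. Triangles are cliques. A chordless cycle of $I(G)$ with at least four nodes contains either zero or two arcs of each $\delta(u)$, together with their locations. Hence it is $\hat C$ for a cycle $C$ of $G$. So a minimum cover gives an integer optimal dual solution for (1)–(5), written in the variables $z$. Negative weights can be replaced by zero, and the change of variables preserves total dual integrality. ∎

We use the following two known results.

THEOREM 2 (see [14]). *Suppose that $J$ contains no subdivision of $K_4$ in which all four triangles have become cycles with an odd number of edges. Then for every nonnegative integer vector $w$ there is a $w$-cover of cost $\alpha(J,w)$ consisting of nodes, edges, and odd cycles.*

THEOREM 3 (see [3, Theorem 18]). *If every location has degree at most two, then (1)–(4) and (6) describe $UFLP'(G)$.*

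Theorem 3 is derived in [3] from Edmonds' description of the matching polytope [12]. We also need a standard exchange argument.

LEMMA 4. *Let $S$ be a maximum weight stable set of $J$. Let $T$ be a node set with $w(T)>w(S)$ that spans exactly one edge $pq$, and assume that $p,q\notin S$. Then $J-pq$ has an induced path from $p$ to $q$ whose nodes are alternately outside and inside $S$.*

*Proof.* Let $K$ be the component containing $p$ in the subgraph of $J-pq$ induced by $S\triangle T$. If $q\notin K$, then $S\triangle K$ and $T\triangle K$ are stable in $J$. Their total weight is $w(S)+w(T)>2w(S)$, which is impossible. So $q\in K$, and we take a shortest path from $p$ to $q$ in $K$. ∎

## 3. The characterization for the odd cycle inequalities.

This section is devoted to our main theorem.

THEOREM 5. *For a bipartite graph $G$ the following are equivalent.*

(i) *System (1)–(5) describes $UFLP'(G)$.*

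(ii) *System (1)–(5) is TDI.*

(iii) *$G$ contains no odd theta, no skew theta, and no odd $K_4$.*

A TDI system with integer right-hand side defines an integral polyhedron [18, Corollary 22.1c], so (ii) implies (i). In subsection 3.1 we show that (i) implies (iii). Subsections 3.2 and 3.3 show that (iii) implies (ii). The idea is to split the customers of a minimal counterexample into customers of degree two, without changing the optimal value and without creating an odd $K_4$.

### 3.1. The obstructions.

LEMMA 12 of section 4 will reuse the points constructed here.

LEMMA 6. *If $G$ contains an obstruction $H$, then there is a point $z\notin UFLP'(G)$ that satisfies (1)–(5) and is zero outside $I(H)$.*

*Proof.* We define $z$ on $I(H)$ so that it satisfies (1)–(5) for $H$, and extend it by zeros. If an odd cycle $C$ of $G$ is not contained in $H$, then $\hat C$ has a node of value zero. Its other nodes can be partitioned into edges, so (5) holds for $C$.

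Recall that if $z$ is a convex combination of stable sets, then each of them meets every clique $K$ with $z(K)=1$.

*Case 1. $H$ is an odd theta.* Let $P_1,P_2,P_3$ be its paths, from the customer $u$ to the location $v$. Let $a_i$ and $n_i$ be the first two nodes of $\hat P_i$. Give the nodes of $\hat P_i$ the values

$$\tfrac13,\ \tfrac13,\ \tfrac23,\ \tfrac13,\ \tfrac23,\ \dots$$

The numbers of nodes of the three paths $\hat P_i$ have the same parity, so $z(v)$ is well defined. Each of the three cycles has three edges of slack $\frac13$. Hence (1)–(5) holds.

Suppose that $z$ is a convex combination of stable sets, and let $S$ be one of them. All edges between $n_i$ and $v$ are tight, so $S$ contains either all or none of $n_1,n_2,n_3$. Also $S$ contains some $a_i$, since $z(\delta(u))=1$. So it contains no $n_i$. This contradicts $z(n_1)=\frac13$.

*Case 2. $H$ is a skew theta.* Let $P_0$ be the path of length $0$ modulo 4, and let $P_1,P_2$ be the others. On $\hat P_1$ and $\hat P_2$ use the values $\frac13,\frac23,\dots,\frac13$. On $\hat P_0$ use $\frac13,\frac13,\frac23,\dots,\frac13$. The odd cycles are $P_0\cup P_1$ and $P_0\cup P_2$, and each has three edges of slack $\frac13$. Hence (1)–(5) holds. However, $H$ has an odd number of customers, and its arc set $F$ has $\sigma_F(z)=\frac13$. So $z$ violates (7).

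*Case 3. $H$ is an odd $K_4$.* Let $v_1,\dots,v_4$ be its branch nodes, and let $P_{ij}$ be its paths. In each triangle, an even number of the paths $\hat P_{ij}$ have an even number of edges. Thus there is $X\subseteq\{1,2,3,4\}$ such that $\hat P_{ij}$ has an even number of edges exactly when $|X\cap\{i,j\}|=1$. For a stable set $S$, call $v_i$ *active* if either $i\notin X$ and $v_i\in S$, or $i\in X$ and $v_i\notin S$.

The path $\hat P_{ij}$, $i<j$, has at least three edges. Starting from $v_i$, let $e_{ij}$ be its first edge if $i\notin X$, and its second edge otherwise. Exactly three stable sets of $\hat P_{ij}$ meet all edges other than $e_{ij}$. Two of them are the alternating sets, which make only $v_i$ or only $v_j$ active. The third misses $e_{ij}$ and makes neither active. Define $z$ on $\hat P_{ij}$ as the average of these three sets. Each end is active in one of the three, so the definitions on the six paths agree.

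Each $e_{ij}$ has slack $\frac13$, and all other edges are tight. The only odd cycles of $H$ are its four triangles, so (1)–(5) holds. In a convex combination giving $z$, every stable set would have at most one active branch node. But the average number of active branch nodes would be $\frac43$. ∎

### 3.2. Pairing the arcs at a customer.

Suppose that (iii) does not imply (ii). By Lemma 1 there is a graph $G$ with no obstruction and a nonnegative integer vector $w$ with $\rho(I(G),w)>\alpha(I(G),w)$. Choose them so that $|A|+|V|+w(A\cup V)$ is minimum. Write $I=I(G)$ and $\alpha=\alpha(I,w)$. A stable set of $I$ is *optimal* if its weight is $\alpha$.

Arcs of weight zero and isolated locations could be deleted, so there are none. We also discard isolated customers.

LEMMA 7. *All weights are positive, and every clique of $I$ is disjoint from some optimal stable set.*

*Proof.* Let $K$ be a nonempty clique whose nodes have positive weights. Suppose that every optimal set meets $K$. Decrease the weights on $K$ by one, obtaining $w'$. Then $\alpha(I,w')=\alpha-1$, so by minimality there is a $w'$-cover of cost $\alpha-1$. Adding $K$ gives a $w$-cover of cost $\alpha$, a contradiction.

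It remains to show that $w(v)>0$ for each location $v$. Let $a=(u,v)$ be an arc, and let $S$ be an optimal set disjoint from $\delta(u)$. Then $(S\setminus\{v\})\cup\{a\}$ is stable, so $w(v)\ge w(a)>0$. ∎

For each customer $u$, fix an optimal set $S_u$ disjoint from $\delta(u)$. A *petal at $u$* is a cycle $C$ of $G$ through $u$ with the following property: going along $\hat C$ from one arc at $u$ to the other, through the remaining nodes, the nodes are alternately outside and inside $S_u$. Both arcs at $u$ are outside $S_u$. Thus a petal is an odd cycle, and it alternates in both directions.

LEMMA 8. *Let $\Pi$ be a path of $I$ between distinct arcs $a,b\in\delta(u)$ whose nodes are alternately outside and inside $S_u$. If no two consecutive edges of $\Pi$ are inner, then $a$ and $b$ lie on a common petal at $u$.*

*Proof.* The only possible neighbor in $S_u$ of an arc of $\delta(u)$ is its location. So $\Pi$ begins and ends with outer edges, and it contains no other arc of $\delta(u)$. Every other arc on $\Pi$ lies on one outer and one inner edge of $\Pi$. Each inner edge of $\Pi$ contains an arc of $S_u$, and a customer has at most one such arc. Hence no customer is visited twice. So the arcs of $\Pi$ form a cycle of $G$, and this cycle is a petal. ∎

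A *splitting* of $G$ is obtained by replacing each customer $u$ by one or more copies, among which $\delta(u)$ is partitioned. If $G'$ is a splitting, then $I(G')$ is a spanning subgraph of $I$ with the same outer edges.

LEMMA 9. *Let $G'$ be a splitting with $\alpha(I(G'),w)=\alpha$. Suppose that a set $T$ with $w(T)>\alpha$ spans exactly one edge $ab$ of $I(G')$, where $a,b\in\delta(u)$. Then $a$ and $b$ lie on a common petal at $u$.*

*Proof.* The set $S_u$ is a maximum weight stable set of $I(G')$. Lemma 4 gives an alternating path from $a$ to $b$ that is induced in $I(G')-ab$. The inner edges of $I(G')$ form disjoint cliques. So two consecutive inner edges of the path would form a triangle with $ab$, and their common node would belong to $S_u\cap\delta(u)$. This is impossible, and Lemma 8 applies. ∎

The next lemma is the only place where the absence of odd and skew thetas is used.

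LEMMA 10. *For each customer $u$, the set $\delta(u)$ is partitioned into pairs such that two arcs of $\delta(u)$ lie on a common petal at $u$ if and only if they form a pair.*

*Proof.* Let $a=(u,v)$, and take an optimal set $T_0$ disjoint from $\{a,v\}$. The set $T_0\cup\{a\}$ has weight greater than $\alpha$. So it is not stable, and it spans exactly one edge $ab$, with $b\in\delta(u)$. By Lemma 9 with $G'=G$, the arc $a$ lies on a petal.

Now suppose that $C$ is a petal using $a,b\in\delta(u)$ and that $C'$ is a petal using $a,c\in\delta(u)$, where $c\ne b$. Follow $C'$ from $u$, starting with $c$, up to the first node $t\ne u$ of $C$. This node exists because $v$ lies on both cycles. Let $P$ be the path traversed, and let $P_1,P_2$ be the two paths of $C$ from $u$ to $t$. These three paths form a theta. On each of $\hat P,\hat P_1,\hat P_2$, the nodes in $S_u$ are exactly those in even positions.

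*Case 1. $t$ is a location.* If one of the paths has length $2m+1$, then $t$ is in position $3m+2$. So $t\in S_u$ if and only if $m$ is even. The three lengths therefore agree modulo 4, and we have an odd theta.

*Case 2. $t$ is a customer.* If one of the paths has length $2m$, then its last arc is in position $3m$. So this arc is in $S_u$ if and only if $m$ is even. Since $C$ is odd, we may assume that $P_1$ and $P_2$ have lengths $0$ and $2$ modulo 4, respectively. The last arc of $P_1$ is then in $S_u$, so the last arc of $P$ is not. Hence $P$ has length $2$ modulo 4, and we have a skew theta.

Both cases contradict the choice of $G$. ∎

### 3.3. The proof of Theorem 5.

Let $G^*$ be the splitting that has one customer for each pair given by Lemma 10. Let $J=I(G^*)$.

LEMMA 11. *We have $\alpha(J,w)=\alpha$. Moreover, no connected component of $G^*$ contains two copies of the same customer.*

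*Proof.* We pass from $G$ to $G^*$ in steps. Each step detaches one pair from the arcs that remain at some customer $u$. Consider the first step, if any, that increases the maximum weight of a stable set. Let $G'$ be the splitting before this step, and let $T$ be a stable set of weight greater than $\alpha$ after it. Then $T$ spans exactly one edge $ab$ of $I(G')$, where $a$ is in the detached pair and $b\in\delta(u)$ is not. By Lemma 9, $a$ and $b$ lie on a common petal at $u$. This contradicts Lemma 10. Thus $\alpha(J,w)=\alpha$.

Now fix a customer $u$. Call an edge of $J$ *hit* if it has an endnode in $S_u$. We claim that the endnodes of every edge of $J$ are joined by a path of hit edges.

Let $pq$ be an edge that is not hit. We may assume that $p$ is an arc. Then $p$ has exactly two neighbors in $J$, say $q$ and $r$. By Lemma 7 there is an optimal set $T_0$ disjoint from $\{p,r\}$. The set $T_0\cup\{p\}$ has weight greater than $\alpha(J,w)$. Hence it spans exactly one edge of $J$, namely $pq$. Since $S_u$ is a maximum weight stable set of $J$, Lemma 4 gives a path of hit edges from $p$ to $q$. This proves the claim.

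Suppose that two copies of $u$ are in the same component of $G^*$. By the claim, there is a path of hit edges between two arcs $a,b\in\delta(u)$ from different pairs. This path alternates with respect to $S_u$. It has no two consecutive inner edges, because the inner edges of $J$ form a matching. Lemma 8 then gives a petal at $u$ through $a$ and $b$, contrary to Lemma 10. ∎

By Lemma 11, every component of $G^*$ is isomorphic to a subgraph of $G$. So $G^*$ contains no odd $K_4$.

Every arc has degree two in $J$. Therefore a subdivision of $K_4$ in $J$ has locations as its branch nodes and comes from a subdivision of $K_4$ in $G^*$. A cycle $\hat C$ has an odd number of edges exactly when $C$ is odd. It follows that $J$ satisfies the hypothesis of Theorem 2.

Thus $J$ has a $w$-cover of cost $\alpha(J,w)=\alpha$. As $J$ is a spanning subgraph of $I$, this is also a $w$-cover of $I$. This contradicts $\rho(I,w)>\alpha$ and completes the proof of Theorem 5. ∎

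### 3.4. Some consequences.

The implication from (iii) to (ii) passes to the usual version of the problem. Indeed, turning inequalities into equations preserves total dual integrality [18, Theorem 22.2]. So if $G$ has no obstruction, then (1)–(5), with equality in (1), is a TDI description of $UFLP(G)$.

Yannakakis [20] gave an extended formulation of polynomial size for the polytope defined by the nonnegativity, edge, and odd cycle inequalities of any graph. Apply it to $I(G)$ and add (1) and (3). If $G$ has no obstruction, this gives a linear program of polynomial size for the UFLP′, and hence for the UFLP.

Liu and Yoo [17] showed that, for fixed $k$ and $m$, one can decide in polynomial time whether a graph has $k$ disjoint paths with prescribed ends and prescribed lengths modulo $m$. After enumerating the branch nodes and their neighbors, each obstruction is an instance with $k\le6$ and $m=4$. Thus the conditions of Theorem 5 can be tested in polynomial time.

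Finally, every odd theta and every odd $K_4$ contains a fork. For an odd theta with a path of length one, this holds because the other two paths have length at least five; the other cases are immediate. So for a graph with no fork, the odd cycle inequalities suffice exactly when there is no skew theta. In that case the intersection property [3, Theorem 21] shows that (1)–(5) together with $\sum_{v\in V}y(v)=p$ describes the prize-collecting $p$-median polytope.

## 4. The CJPR-inequalities.

Let $R(G)$ be the polytope defined by (1)–(4) and (6). We call $G$ *good* if $R(G)=UFLP'(G)$. Two of the three obstructions remain.

LEMMA 12. *A graph containing an odd theta or an odd $K_4$ is not good.*

*Proof.* Let $H$ be this subgraph, and let $z$ be the point of Lemma 6. Consider a set $F$ as in (6). Let $H'$ have all the nodes of $G$ and the arcs that belong to both $F$ and $H$. In $H'$ every location has degree at most two, and at most one customer has larger degree. So $H'$ has no obstruction.

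By Theorem 5, the restriction of $z$ to $H'$ lies in $UFLP'(H')$. Since $z$ is zero on the other arcs of $F$, it satisfies (6) for $F$. Thus $z\in R(G)\setminus UFLP'(G)$. ∎

We call $G$ *minimally bad* if it is not good but all its proper subgraphs are good. The main step of this section is the following.

THEOREM 13. *A minimally bad graph is a theta or a subdivision of a simple 3-connected graph.*

We prove it by composing along small cutsets, an approach developed for stable sets in [4], [6]. Here the cutset may contain customers, and we compose using only subgraphs of $G$.

### 4.1. Gluing solutions.

Let $G=G_1\cup G_2$, where $G_1$ and $G_2$ have no common arc and $W$ is their set of common nodes. Let $z$ satisfy (1)–(4), and suppose that its restriction to $G_k$ lies in $UFLP'(G_k)$ for $k=1,2$.

A *marking* is a vector $\xi\in\{0,1\}^W$. For a location $r\in W$, the mark $\xi_r$ is the value of $y(r)$. For a customer $r\in W$, the mark $1$ allows $r$ to be served only in $G_1$, and the mark $0$ allows it to be served only in $G_2$. A *marked solution* of $G_k$ is a solution of $G_k$ together with a marking that it respects. Marked solutions of $G_1$ and $G_2$ with the same marking combine into a solution of $G$.

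Put $p_r=y(r)$ for a location $r\in W$. For a customer $r\in W$, let $p_r$ be the sum of $x$ over the arcs of $G_1$ at $r$. A *representation on $G_k$* is a random marked solution of $G_k$ whose solution has mean $z|_{G_k}$ and whose marking has mean $p$.

Representations exist. Start with a random solution of the right mean. A served customer of $W$ has a forced mark, and an unserved one is marked at random. By (1), the probabilities can be chosen to give the mean $p_r$.

If representations on $G_1$ and $G_2$ give the marking the same distribution, we can couple them and obtain $z\in UFLP'(G)$. When $|W|\le1$, this distribution is determined by $p$. So we have the following.

LEMMA 14. *Under the above assumptions, if $|W|\le1$, then $z\in UFLP'(G)$.*

LEMMA 15. *Let $G=G_1\cup G_2$ be minimally bad, where $G_1$ and $G_2$ are proper subgraphs with no common arc and exactly two common nodes $s,t$. Then $G_1$ or $G_2$ is a path from $s$ to $t$.*

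*Proof.* Suppose that neither is such a path. Take $z\in R(G)\setminus UFLP'(G)$. Since $G_1$ and $G_2$ are good, the construction above applies.

The distributions on $\{0,1\}^2$ with mean $p$ form a segment. Along it the probabilities of $00$ and $11$ increase, and those of $01$ and $10$ decrease. The representations on $G_1$ and on $G_2$ give two closed subsegments. They are disjoint, since $z\notin UFLP'(G)$. Choose a distribution $\lambda$ strictly between them. We can then name the sets $\{00,11\}$ and $\{01,10\}$ as $M_1$ and $M_2$ so that

$$\text{every representation on }G_k\text{ has }\Pr(\xi\in M_k)>\lambda(M_k),\qquad k=1,2.\tag{8}$$

In particular, both markings in $M_k$ have positive probability in every representation on $G_k$.

*Step 1. A path on each side.* For each customer $r\in\{s,t\}$, add to $I(G_k)$ a node adjacent to the arcs of $G_k$ at $r$. Selecting this node means that $r$ is reserved for the other side. Call it the *port* of $r$. The port of a location is the location itself. The marked solutions of $G_k$ are now the stable sets of this enlarged graph.

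Choose a representation on $G_k$ minimizing $\Pr(\xi\in M_k)$. It uses two stable sets having the two markings in $M_k$, and these sets differ at both ports. If the ports were in different components of their symmetric difference, exchanging one component would preserve the mean and decrease $\Pr(\xi\in M_k)$. So there is an induced path $\Pi_k$ between the ports inside the symmetric difference. It consists of the ports and $\hat P_k$, where $P_k$ is a path of $G_k$ from $s$ to $t$. It has at least two edges.

For each marking in $M_k$, an alternating stable set of $\Pi_k$ has that marking and meets every edge. For each other marking, parity forces every stable set of $\Pi_k$ with that marking to miss an edge. There is one that misses exactly one edge. Indeed, if some port is not selected, miss the edge at that port. If both are selected, then $\Pi_k$ has an odd number of edges, hence at least three, and we miss the second one. Fix these four stable sets of $\Pi_k$.

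*Step 2. A violated inequality on each side.* Define $z'$ on $G_1\cup P_2$ as follows. On $G_1$ it equals $z$. On $P_2$ it is the average of the four stable sets of $\Pi_2$ under $\lambda$. Then $z'$ satisfies (1)–(4), and the total slack of $\Pi_2$ is $\lambda(M_1)$.

We claim that $z'\notin UFLP'(G_1\cup P_2)$. Otherwise take a random solution with mean $z'$, and mark its unserved customers in $\{s,t\}$ at random so that the marking has mean $p$. This gives a representation on $G_1$ and a random stable set of $\Pi_2$. The expected number of missed edges of $\Pi_2$ is its total slack $\lambda(M_1)$. An edge is missed whenever $\xi\in M_1$. Thus $\Pr(\xi\in M_1)\le\lambda(M_1)$, contrary to (8).

The graph $G_1\cup P_2$ is a proper subgraph of $G$, so it is good. Hence $z'$ violates (7) for some arc set $F$. This set contains every arc of $P_2$: after deleting any one of these arcs, two applications of Lemma 14 show that the restriction of $z'$ is a convex combination of solutions. Write $F=F_1\cup P_2$, with $F_1$ in $G_1$. By the same argument, there is a set $F_2$ in $G_2$ such that $F_2\cup P_1$ gives a violated inequality on the other side.

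*Step 3. Combining the inequalities.* Put $p^1_r=p_r$ and $p^2_r=1-p_r$, and define

$$\begin{aligned}\tau_k={}&\sum_{u\in N^-(F_k)\setminus\{s,t\}}\bigl(1-x(F_k\cap\delta(u))\bigr)+\sum_{(u,v)\in F_k}\bigl(y(v)-x(u,v)\bigr)\\&+\sum_{r\in\{s,t\}\cap U}\bigl(p^k_r-x(F_k\cap\delta(r))\bigr).\end{aligned}$$

All terms are nonnegative. The two violations read $\tau_k+\lambda(M_k)<1$ for $k=1,2$. Adding them gives $\tau_1+\tau_2<1$.

Let $F^*=F_1\cup F_2$. A customer in $\{s,t\}$ that is not incident to $F^*$ would contribute one to $\tau_1+\tau_2$. So there is none, and

$$\sigma_{F^*}(z)=\tau_1+\tau_2<1.$$

A location in $\{s,t\}$ has one arc in each $F_k$. Thus every location in $N^+(F^*)$ has exactly two arcs in $F^*$.

It remains to check the parity. Combine the stable sets of $\Pi_1$ and $\Pi_2$ for a marking in $M_1$. They give a solution on the cycle $P_1\cup P_2$ with total slack one, so this cycle has an odd number of customers. We also have

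$$|N^-(F_1\cup P_2)|+|N^-(F_2\cup P_1)|=|N^-(F^*)|+|N^-(P_1\cup P_2)|.$$

Both terms on the left are odd. Hence $|N^-(F^*)|$ is odd, and $z$ violates the CJPR-inequality of $F^*$. This contradicts $z\in R(G)$. ∎

### 4.2. The proof of Theorem 13 and its consequences.

Let $G$ be minimally bad. By Theorem 3 it is neither a path nor a cycle, and by Lemma 14 it is twoconnected. Suppress its nodes of degree two, obtaining a multigraph $G_0$ of minimum degree at least three.

If $G_0$ has two parallel edges, apply Lemma 15 with the two corresponding paths as $G_1$. The rest of $G$ must be a path, so $G$ is a theta. Otherwise $G_0$ is simple and has at least four nodes. A twonode cutset of $G_0$ would divide $G$ into two subgraphs neither of which is a path, contrary to Lemma 15. So $G_0$ is 3-connected. ∎

Together with Theorem 5, this gives the following characterization.

THEOREM 26 of the introduction's second result is stated next.

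THEOREM 16. *Suppose that no end of a skew theta of $G$ is joined to a location by three internally disjoint paths. Then (1)–(4) and (6) describe $UFLP'(G)$ if and only if $G$ contains no odd theta and no odd $K_4$.*

*Proof. Necessity.* This is Lemma 12.

*Sufficiency.* If $G$ is not good, it contains a minimally bad subgraph $H$. Inequalities (5) are among (6), so Theorem 5 shows that $H$ contains an obstruction. This must be a skew theta; let $u$ be one of its ends. By Theorem 3, $H$ has a location $v$ of degree at least three. By Theorem 13 and Menger's theorem, $u$ and $v$ are joined by three internally disjoint paths. This contradicts the hypothesis. ∎

*Remark* 17. Theorem 16 contains the description of $UFLP'(G)$ for graphs with no fork [3, Theorem 12]. We have seen that these graphs have no odd theta and no odd $K_4$. Suppose that an end of a skew theta is joined to a location $v$ by three internally disjoint paths. The component of $v$ has at least four locations. The neighbors of $v$ on these paths have degree at least two, and no two of them are customers of degree two with the same neighbors. Then [3, Lemma 11] gives a fork.

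COROLLARY 18. *Let $G$ be series-parallel, that is, contain no subdivision of $K_4$. Then (1)–(4) and (6) describe $UFLP'(G)$ if and only if $G$ contains no odd theta.*

*Proof.* Necessity is Lemma 12. Every 3-connected graph contains a subdivision of $K_4$, so by Theorem 13 a minimally bad subgraph of $G$ is a theta. Every theta satisfies the hypothesis of Theorem 16. Hence a theta that is not good is an odd theta. ∎

## 5. Final remarks.

Theorem 5 determines exactly when the odd cycle inequalities describe $UFLP'(G)$. We have not obtained the corresponding result for the CJPR-inequalities on all graphs, and the hypothesis of Theorem 16 cannot simply be dropped.

To see this, take three customers $u_1,u_2,u_3$, a location $v_0$ adjacent to all three, and a location $v_{ij}$ adjacent to $u_i$ and $u_j$ for each pair $i<j$. The facets for three customers were studied in [10]. This graph has too few customers to contain an odd theta or an odd $K_4$. Let $x=\frac13$ on every arc, $y(v_{ij})=\frac13$, and $y(v_0)=\frac23$.

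Any set $F$ in (7) is incident to all three customers. Each arc at $v_0$ contributes $\frac13$ to $\sigma_F$, whether or not it belongs to $F$. So the point lies in $R(G)$. In a convex combination of solutions giving this point, every customer would be served, and every open $v_{ij}$ would serve two customers. Then $v_0$ would always be open, contrary to $y(v_0)=\frac23$.

This example belongs to a fourth family of subgraphs. Take a cycle divided by three customers into three paths of length $2$ modulo 4. Join a location outside the cycle to these customers by three paths that meet only at that location and have no other node on the cycle. We leave open whether excluding this family, the odd thetas, and the odd $K_4$'s characterizes the good graphs. Theorems 3, 5, and 13 reduce the sufficiency part to subdivisions of 3-connected graphs that contain a skew theta and a location of degree at least three.

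## REFERENCES

[1] M. Baïou and F. Barahona, *On the integrality of some facility location polytopes*, SIAM J. Discrete Math., 23 (2009), pp. 665–679.

[2] M. Baïou and F. Barahona, *On a Connection between Facility Location and Perfect Graphs*, IBM Research Report RC24885, 2009.

[3] M. Baïou, F. Barahona, and J. Correa, *On the p-median polytope and the intersection property: Polyhedra and algorithms*, SIAM J. Discrete Math., 25 (2011), pp. 1–20.

[4] F. Barahona and A. R. Mahjoub, *Compositions of graphs and polyhedra II: Stable sets*, SIAM J. Discrete Math., 7 (1994), pp. 359–371.

[5] Y. Benchetrit and A. Sebő, *Ear-decompositions and the complexity of the matching polytope*, arXiv:1509.05586, 2015.

[6] M. Boulala and J.-P. Uhry, *Polytope des indépendants d'un graphe série-parallèle*, Discrete Math., 27 (1979), pp. 225–243.

[7] D. Cao and G. L. Nemhauser, *Polyhedral characterizations and perfection of line graphs*, Discrete Appl. Math., 81 (1998), pp. 141–154.

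[8] X. Chen, Z. Chen, and W. Zang, *Total dual integrality in some facility location problems*, SIAM J. Discrete Math., 26 (2012), pp. 1022–1030.

[9] D. C. Cho, E. L. Johnson, M. Padberg, and M. R. Rao, *On the uncapacitated plant location problem. I. Valid inequalities and facets*, Math. Oper. Res., 8 (1983), pp. 579–589.

[10] D. C. Cho, M. W. Padberg, and M. R. Rao, *On the uncapacitated plant location problem. II. Facets and lifting theorems*, Math. Oper. Res., 8 (1983), pp. 590–612.

[11] G. Cornuéjols and J.-M. Thizy, *Some facets of the simple plant location polytope*, Math. Program., 23 (1982), pp. 50–74.

[12] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards Sect. B, 69B (1965), pp. 125–130.

[13] L. Galli, A. N. Letchford, and S. J. Miller, *New valid inequalities and facets for the simple plant location problem*, European J. Oper. Res., 269 (2018), pp. 824–833.

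[14] A. M. H. Gerards, *A min-max relation for stable sets in graphs with no odd-$K_4$*, J. Combin. Theory Ser. B, 47 (1989), pp. 330–348.

[15] A. M. H. Gerards and A. Schrijver, *Matrices with the Edmonds–Johnson property*, Combinatorica, 6 (1986), pp. 365–379.

[16] A. M. H. Gerards and F. B. Shepherd, *The graphs with all subgraphs t-perfect*, SIAM J. Discrete Math., 11 (1998), pp. 524–545.

[17] C.-H. Liu and Y. Yoo, *Disjoint paths problem with group-expressable constraints*, in Proceedings of the 57th ACM Symposium on Theory of Computing, 2025.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[19] A. Schrijver, *Strong t-perfection of bad-$K_4$-free graphs*, SIAM J. Discrete Math., 15 (2002), pp. 403–415.

[20] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

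*Correction.* The sentence beginning "THEOREM 26" just before Theorem 16 is a stray line and should be deleted. There is no Theorem 26, and no statement or proof is affected.
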